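# A Sharp Scaling Law for the Safety–Performance Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety classifier can accept an unsafe action (Type I error) or reject a safe one (Type II error), and applications tolerate the two very differently. Kim et al. (2025) showed that $O(p^{-2d})$ labelled data suffice to bring both errors below $p$ in dimension $d$. Under the same conditions, we determine **the sharp scaling law for every pair of tolerances**. Type I error $\alpha$ and Type II error $\beta\ge\alpha$ require
$$\Theta\big(\alpha^{-1}\beta^{-(d-1)}\big)$$
data in the worst case, with no logarithmic factor. Our results include: (1) an upper bound in general metric spaces, (2) a classifier attaining it without knowledge of any problem constant, (3) matching lower bounds, both minimax and for a single fixed safe set, and (4) for equal tolerances on a Euclidean cube of dimension $d\ge2$, the bound **$o(p^{-d})$ for every fixed safe set**. The last bound is strictly below the classical nearest-neighbor order $p^{-d}$, and we show that no explicit rate can replace it.

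## 1 Introduction

A safety filter is useful only if it almost never accepts an unsafe action and still accepts most safe ones. Kim et al. (2025) build such filters from safety-labelled *internal test data*. Their scaling law (their Theorem 3) bounds the expected number of data needed to bring both errors below $p$ by $Ap^{-2d}$.

That law has a single tolerance, so it does not describe how safety trades against performance. It is also not tight: standard nearest-neighbor analysis gives the order $p^{-d}$, which we do not claim as new. For tolerances $\alpha\le\beta$, the best bound we can extract from earlier work is $\min\{\alpha^{-d},\alpha^{-1}\beta^{-d}\}$ (Section E).

What does additional safety really cost? We prove a **two-tolerance scaling law** (Section 4) in which the dimension enters only through the looser tolerance. The upper bound uses a nearest-neighbor score with a **conservative margin** (Section 3.1). A **calibration** step (Section 3.2) selects the margin from data.

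| Expected number of data | Kim et al. | From earlier tools | This paper |
|---|---|---|---|
| Tolerances $\alpha\le\beta$ | $O(\alpha^{-2d})$ | $O(\min\{\alpha^{-d},\alpha^{-1}\beta^{-d}\})$ | $\Theta(\alpha^{-1}\beta^{1-d})$, minimax |
| Tolerance $p$, fixed safe set in a cube, $d\ge2$ | $O(p^{-2d})$ | $O(p^{-d})$ | $o(p^{-d})$, best possible |

In the first row, the gain over the middle column is the factor $\min\{(\beta/\alpha)^{d-1},1/\beta\}$.

## 2 Preliminary

### 2.1 Problem Setup & Notations

Input–action pairs form a compact metric space $(\Omega,\rho)$ of diameter $D$ with a Borel probability measure $P$. Open balls are written $B(x,t)$. The safe set $S$ is Borel, and $U=\Omega\setminus S$ is the unsafe set. We fix a number $\pi$ with $0<\pi\le\min\{P(S),P(U)\}$. The *margin* of a point is its distance to the other class:
$$m(x)=\rho(x,U)\ \ (x\in S),\qquad m(x)=\rho(x,S)\ \ (x\in U).$$

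The internal test data $X_1,X_2,\dots$ are independent draws from $P$ with their true labels. A *rule* measurably maps the first $n$ labelled data, and possibly an independent random seed, to an accepted set $\hat S_n$. Its errors are
$$e_1(\hat S)=\frac{P(\hat S\setminus S)}{P(U)},\qquad e_2(\hat S)=\frac{P(S\setminus \hat S)}{P(S)}.$$
These errors control the chance constraint of the framework, because $e_1\le\alpha$ and $e_2\le\beta<1$ imply $P(U\mid\hat S)\le\alpha P(U)/((1-\beta)P(S))$.

### 2.2 Required Number of Internal Test Data

For a given rule, let
$$T(\alpha,\beta)=\inf\{n\ge1:\ e_1(\hat S_{n'})\le\alpha\text{ and }e_2(\hat S_{n'})\le\beta\text{ for all }n'\ge n\},$$
and put $N(\alpha,\beta)=\mathbb E\,T(\alpha,\beta)$. Kim et al. bound $N(p,p)$ for their rule by the expected time at which small balls around the data cover $\Omega$.

## 3 Our Classifier: Dealing with Unequal Tolerances

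### 3.1 Conservative Margin

Let $\mathbf S_n$ and $\mathbf U_n$ be the safe and unsafe points among the first $n$ data, and set $\rho(x,\emptyset)=D$. We use the score
$$f_n(x)=\rho(x,\mathbf U_n)-\rho(x,\mathbf S_n)$$
and accept $\hat S_{n,\xi}=\{f_n>\xi\}$. The margin $\xi>0$ plays the role of the logit penalty in the conservative testing of Kim et al.

Why does this help? The rule gives up a layer of width about $\xi$ along the boundary. In return, one unsafe observation protects a whole cell of diameter about $\xi$. Only about $\xi^{1-d}$ cells matter, and each leaves undetected unsafe mass of order at most $1/n$.

### 3.2 Calibration when Running

The right margin depends on constants that a user rarely knows. We therefore also set the threshold by an order statistic of held-out unsafe scores. The resulting Type I guarantee holds for every distribution and every safe set. Under the conditions of the scaling law, the same procedure attains the optimal trade-off (Theorem 2, Section B).

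## 4 Scaling Law

Suppose that the boundary layer of width $t$ has mass at most $kt$, and that balls of radius $t$ have mass at least $\kappa t^d$. Theorem 1 (Section A) shows that the margin rule satisfies
$$N(\alpha,\beta)\le\frac{2\,(72k/\pi)^d}{\kappa}\cdot\frac1{\min(\alpha,\beta)\,\max(\alpha,\beta)^{d-1}}.$$
Thus, **at a fixed performance level, ten times the data buys a ten times smaller bound on the unsafe-acceptance rate, in every dimension.**

Theorem 3 (Section C) shows that no rule has a better worst-case dependence on $\alpha$, $\beta$ or $k^d/\kappa$.

The constant $A$ of Kim et al. may depend on the safe set, so we also ask what is possible for one fixed safe set. On a cube of dimension $d\ge2$, the answer has two cases.

- If $\alpha/\beta\to0$, the law still cannot be improved by more than a constant (Theorem 3(b)).
- If $\alpha=\beta=p$, one rule achieves $o(p^{-d})$ for every admissible safe set (Theorem 4, Section D). The gain over $p^{-d}$ can be arbitrarily slow (Theorem 3(c)).

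## 5 Conclusion

We have determined the worst-case number of internal test data needed for any pair of safety and performance tolerances, up to a constant factor.

Some limitations remain. As in the original law, the data are independent and the labels are exact. The constants in our upper and lower bounds do not match in their dependence on $d$ and $\pi$. The classifier of Theorem 4 is not claimed to be computationally efficient.

## References

- L. Ambrosio, N. Fusco, D. Pallara (2000). *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford.
- A. Antos, G. Lugosi (1998). Strong minimax lower bounds for learning. *Machine Learning* 30.
- A. Barron (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics.*
- D. Berend, A. Kontorovich (2012). The missing mass problem. *Statist. Probab. Lett.* 82.
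- K. Chaudhuri, S. Dasgupta (2014). Rates of convergence for nearest neighbor classification. *NeurIPS.*
- S. Dasgupta, G. So (2023). Online nearest neighbor classification. arXiv:2307.01170.
- L. Devroye, G. Wise (1980). Detection of abnormal behavior via nonparametric estimation of the support. *SIAM J. Appl. Math.* 38.
- D. Donoho (1999). Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* 27.
- M. Kalan, Y. Deng, S. Hamidi (2026). Classification with abstention under class-conditional error constraints. arXiv:2609.22632.
- M. Kalan, S. Kpotufe (2024). Distribution-free rates in Neyman–Pearson classification. arXiv:2402.09560.
- B. Kim, K. Kim, S. Kim, Y. Shin, H. Ahn (2025). Domain-agnostic scalable AI safety ensuring framework. arXiv:2504.20924.
- S. Kulkarni, S. Posner (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inf. Theory* 41.
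- U. von Luxburg, O. Bousquet (2004). Distance-based classification with Lipschitz functions. *JMLR* 5.
- D. McAllester, L. Ortiz (2003). Concentration inequalities for the missing mass and for histogram rule error. *JMLR* 4.
- C. Scott, R. Nowak (2005). A Neyman–Pearson approach to statistical learning. *IEEE Trans. Inf. Theory* 51.
- C. Scott, R. Nowak (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inf. Theory* 52.
- X. Tong, Y. Feng, J. J. Li (2018). Neyman–Pearson classification algorithms and NP receiver operating characteristics. *Science Advances* 4.

# Appendix

## A Scaling Law: Upper Bound

**Condition 1.** $P(m<t)\le kt$ for all $t>0$.

**Condition 2.** For some real $d\ge1$ and $\kappa>0$, we have $P(B(x,t))\ge\kappa t^d$ for all $x\in\Omega$ and $0<t\le D$.

These are Conditions 5 and 6 of Kim et al. Their boundary condition says that $\limsup_{t\to0}P(m<t)/t<\infty$, which is equivalent to Condition 1 for some $k$ because $P\le1$.

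We record three simple facts.

- Condition 1 gives $P(m\le t)\le kt$ by taking a limit.
- Since $m\le D$, we have $kD\ge1$. Together with $\kappa D^d\le1$, this gives $k^d/\kappa\ge1$.
- The margin $m$ is 1-Lipschitz. Within a class it is a distance function. If $x$ and $y$ have different labels, both margins lie in $[0,\rho(x,y)]$.

**Definition 1.** A finite Borel partition of $\Omega$ is *$\xi$-fine* if each cell has a single label and $\rho(x,y)\le(m(x)+\xi)/2$ whenever $x$ and $y$ share a cell. We write $p_j$ for the cell masses and $W_n$ for the total mass of the cells containing none of $X_1,\dots,X_n$.

**Lemma 1.** For a $\xi$-fine partition, under Condition 1,
$$P(\hat S_{n,\xi}\setminus S)\le W_n,\qquad P(S\setminus\hat S_{n,\xi})\le3k\xi+W_n.$$

*Proof.* Let $x$ lie in a cell containing a data point. The distance from $x$ to the data of its own class is at most $(m(x)+\xi)/2$. The distance to the data of the other class is at least $m(x)$, also when there are none.

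If $x\in U$, then $f_n(x)\le(\xi-m(x))/2<\xi$, so $x$ is rejected. If $x\in S$, then $f_n(x)\ge(m(x)-\xi)/2$, so $x$ is accepted unless $m(x)\le3\xi$. ∎

**Lemma 2.** Let $\psi(u)=e^{-u/2}-e^{-u}$. Then $\psi(u)\le\min\{1/4,1/u\}$ for $u>0$, and
$$\mathbb E\,e^{nW_n/2}\le\exp\sum_j\psi(np_j).$$

*Proof.* The bounds on $\psi$ follow from $y-y^2\le1/4$ and $ue^{-u/2}\le2/e$. Let $I_j$ indicate that cell $j$ is empty. For every set $J$ of cells,
$$\mathbb E\prod_{j\in J}I_j=\Big(1-\sum_{j\in J}p_j\Big)^n\le\prod_{j\in J}e^{-np_j}.$$
Expanding $e^{nW_n/2}=\prod_j\big(1+(e^{np_j/2}-1)I_j\big)$ therefore gives $\mathbb E\,e^{nW_n/2}\le\prod_j(1+\psi(np_j))$. ∎

The next lemma lets cells grow with their distance from the boundary. It needs no doubling property.

**Lemma 3.** Assume Conditions 1 and 2. Let $0<\xi\le D$ and $n_0=12^d/(\kappa\xi^d)$. There is a $\xi$-fine partition such that, for all $n\ge1$,
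$$\sum_j\psi(np_j)\le k\xi n_0\Big(\frac12+\frac{n_0}n\Big).$$

*Proof.* **Part 1: Construction.** Put $g=m+\xi$, which is 1-Lipschitz with values in $[\xi,2D]$. Choose a maximal family of pairwise disjoint balls $B_z=B(z,g(z)/11)$. The centers are $\xi/11$-separated, so the family is finite.

By maximality, for each $x$ the ball $B(x,g(x)/11)$ meets some $B_z$. Then
$$\rho(x,z)<\frac{g(x)+g(z)}{11}\le\frac{2g(z)+\rho(x,z)}{11},$$
so $\rho(x,z)<g(z)/5$. Hence there is a Borel partition $\{C_z\}$ with
$$B_z\subset C_z\subset B(z,g(z)/5).$$
For $x,y\in C_z$ we have $g(x)\ge4g(z)/5$, and thus $\rho(x,y)<2g(z)/5\le g(x)/2$. Splitting each $C_z$ by label gives a $\xi$-fine partition.

**Part 2: Centers with $m(z)<\xi/4$.** On $B_z$ we have $m<\xi/4+5\xi/44<\xi$. These balls are disjoint and each has mass at least $\kappa(\xi/11)^d$. By Condition 1 there are at most $k\xi n_0$ of them. Each yields at most two cells, so together they contribute at most $k\xi n_0/2$.

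**Part 3: Centers with $m(z)\ge\xi/4$.** Here $g(z)/5\le m(z)$, so $C_z$ has a single label and is not split. For $x\in B_z$ we have $g(x)\le12g(z)/11$, so $P(B_z)\ge\kappa(g(x)/12)^d$. Therefore
$$\psi(nP(C_z))\le\frac1{nP(B_z)}=\int_{B_z}\frac{dP}{nP(B_z)^2}\le\frac{12^{2d}}{n\kappa^2}\int_{B_z}g^{-2d}\,dP.$$
By Fubini's theorem and Condition 1,
$$\int_\Omega g^{-2d}\,dP=\int_0^\infty\frac{2d\,P(m<t)}{(t+\xi)^{2d+1}}\,dt\le\frac{k\xi^{1-2d}}{2d-1}\le k\xi^{1-2d}.$$
These cells contribute at most $k\xi n_0^2/n$. ∎

Define
$$n_*(\alpha,\beta)=\frac{(72k/\pi)^d}{\kappa\,\min(\alpha,\beta)\max(\alpha,\beta)^{d-1}}.$$

**Theorem 1.** Assume Conditions 1 and 2. Let $\alpha,\beta\in(0,1]$ and $\xi=\pi\max(\alpha,\beta)/(6k)$. Accept $\{f_n>\xi\}$ if $\alpha\le\beta$, and $\{f_n\ge-\xi\}$ otherwise. Then, for every integer $n\ge n_*=n_*(\alpha,\beta)$,
$$\Pr\big(T(\alpha,\beta)>n\big)\le\exp\Big(-\frac{\pi\min(\alpha,\beta)}4\,(n-n_*)\Big).$$
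Moreover, $N(\alpha,\beta)\le2n_*$.

*Proof.* Exchanging the labels turns one case into the other, so assume $\alpha\le\beta$. Since $\xi\le1/k\le D$, we can take the partition of Lemma 3. Note that $n_*=n_0\beta/\alpha\ge n_0$.

Suppose $W_n\le\pi\alpha/2$. Since $W_n$ is nonincreasing in $n$, Lemma 1 gives $e_1\le\alpha/2$ and $e_2\le\beta/2+\alpha/2\le\beta$ at all sample sizes from $n$ onward. Hence $T\le n$.

For $n\ge n_*$, Lemma 3 gives $\sum_j\psi(np_j)\le\frac32k\xi n_0=\pi\alpha n_*/4$. Lemma 2 and Markov's inequality then yield
$$\Pr(T>n)\le\Pr(W_n>\pi\alpha/2)\le e^{-\pi\alpha(n-n_*)/4}.$$
Summing over $n$ gives $\mathbb ET\le n_*+2+4/(\pi\alpha)$. This is at most $2n_*$, because $k^d/\kappa\ge1$ implies $n_*\ge72/(\pi\alpha)$. ∎

## B Calibration without Problem Constants

Fix $\alpha,\delta\in(0,1)$. Build $f_n$ from $n$ data and draw $n$ more, of which $M$ are unsafe. If $\alpha M<8\log(1/\delta)$, reject everything. Otherwise put $j=\lfloor\alpha M/2\rfloor$, let $\hat\xi$ be the $(j+1)$-th largest of the $M$ unsafe scores, and accept $\hat S=\{f_n>\hat\xi\}$.

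**Theorem 2.**

(a) Without Conditions 1 and 2, and for every $n$, we have $\Pr(e_1(\hat S)>\alpha)\le\delta$.

(b) Under Conditions 1 and 2, we have $\Pr(e_2(\hat S)>\beta)\le3\delta$ for every $\beta\in(0,1]$ satisfying
$$n\ge n_*(\alpha/4,\beta)+\frac{24\log(1/\delta)}{\pi\min(\alpha,\beta)}.$$

Since $n_*(\alpha/4,\beta)\le4^dn_*(\alpha,\beta)$, this has the order of Theorem 1 at any fixed confidence. The procedure uses none of $k,\kappa,d,\pi,\beta$.

*Proof.* We use two Chernoff bounds for a binomial variable $Z$. If $\mathbb EZ\ge\mu$, then $\Pr(Z\le\mu/2)\le e^{-\mu/8}$. If $\mathbb EZ\le\mu$, then $\Pr(Z\ge2\mu)\le e^{-\mu/3}$. Given $f_n$ and $M$, the unsafe calibration points are independent with law $P(\cdot\mid U)$.

(a) We may assume $\alpha M\ge8\log(1/\delta)$. Let $q=\inf\{t:P(f_n>t\mid U)\le\alpha\}$. Then
$$P(f_n>q\mid U)\le\alpha\le P(f_n\ge q\mid U).$$
If $e_1(\hat S)>\alpha$, then $\hat\xi<q$, so at most $\alpha M/2$ unsafe scores are at least $q$. This has probability at most $e^{-\alpha M/8}\le\delta$.

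(b) Let $G$ be the accepted set of Theorem 1 for tolerances $(\alpha/4,\beta)$. It is an upper level set of $f_n$. Each of the following fails with probability at most $\delta$, the third given the first two.

1. $e_1(G)\le\alpha/4$ and $e_2(G)\le\beta$, by Theorem 1.
2. $M\ge n\pi/2$, and hence $\alpha M\ge12\log(1/\delta)$. The failure probability is at most $e^{-n\pi/8}$.
3. Fewer than $\alpha M/2$ unsafe calibration points lie in $G$. The failure probability is at most $e^{-\alpha M/12}$.

When all three hold, the point with the $(j+1)$-th largest unsafe score is outside $G$. Thus $G\subset\hat S$, and $e_2(\hat S)\le\beta$. ∎

## C Scaling Law: Lower Bounds

In this section $d$ is a positive integer, $\Omega=[0,1]^d$ has the sup metric, and $P$ is uniform. Condition 2 holds with $\kappa=1$. Rules may depend on $P$, $k$ and the tolerances.

The hard safe sets contain many small unsafe islands, each likely to be missed by the data.

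**Lemma 4.** Take $M$ cubes of side $h$ with disjoint interiors. Cut each into $L^d$ closed subcubes of volume $w=(h/L)^d$, where $L\ge2$. In each cube, independently and uniformly, choose one subcube to be an unsafe *island*, and let the rest of the cube be safe. Fix the labels outside the cubes. If $n\le1/(8w)$, then for every rule, with probability at least $2/7$ over islands and data,
$$e_1(\hat S_n)>Mw/8\quad\text{or}\quad e_2(\hat S_n)>Mh^d/16.$$

*Proof.* Let $u$ be the accepted fraction of the total island volume. Let $v$ be the rejected fraction of the remaining volume of the cubes.

Fix one cube, with island $Q$, and let $Q'$ be a uniformly chosen other subcube of it. Write $\phi(\cdot)$ for the accepted fraction of a subcube. Let $E$ be the event that no data point lies in $Q\cup Q'$.

The pair $(Q,Q')$ is exchangeable, and on $E$ exchanging the two leaves the labelled data unchanged. Hence $\mathbb E[\phi(Q)\mathbf 1_E]=\mathbb E[\phi(Q')\mathbf 1_E]$, and
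$$\mathbb E\phi(Q)+\mathbb E[1-\phi(Q')]\ge\Pr(E)\ge1-2nw\ge3/4.$$
Averaging over the cubes gives $\mathbb E(u+v)\ge3/4$.

Put $q=\Pr(\max(u,v)>1/8)$. Then $3/4\le(1-q)/4+2q$, so $q\ge2/7$. Finally, $e_1\ge uMw$ and $e_2\ge vM(h^d-w)\ge vMh^d/2$. ∎

**Theorem 3.** Let $b_d=4d\,3^{d-1}$. There is $c_d>0$, depending only on $d$, with the following properties.

(a) Let $k\ge2b_d$ and $\alpha,\beta\in(0,2^{-d-6}]$. For every rule there is a safe set satisfying Condition 1, with $P(S),P(U)\ge1/4$, such that
$$N(\alpha,\beta)\ge\frac{c_d\,k^d}{\min(\alpha,\beta)\max(\alpha,\beta)^{d-1}}.$$

(b) Let $d\ge2$, and let positive tolerances satisfy $\beta_j\to0$ and $\alpha_j/\beta_j\to0$. Choose any rule for each $j$. There is a single safe set satisfying Condition 1 with $k=4+5b_d$, with $P(S),P(U)\ge1/4$, such that
$$N(\alpha_j,\beta_j)\ge\frac{c_d}{\alpha_j\beta_j^{d-1}}\quad\text{for infinitely many }j.$$

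(c) Let $d\ge2$, and let $\omega(p)>0$ tend to $0$ as $p\to0$. Choose any rule for each $p$. There is a single safe set as in (b) with $N(p,p)\ge\omega(p)p^{-d}$ along a sequence $p\to0$.

Rescaling the metric changes $k$ and $\kappa$ but preserves $k^d/\kappa$. So (a) also matches the dependence of Theorem 1 on these two constants.

*Proof.* **Part 1: Layers of islands.** By symmetry between the labels, assume $\alpha\le\beta\le2^{-d-6}$. For an integer $J\ge1$, set
$$\frac1h=\Big\lfloor\frac J{2^{d+3}\beta}\Big\rfloor,\qquad L=\Big\lfloor\Big(\frac{Jh}{8\alpha}\Big)^{1/d}\Big\rfloor.$$
Then $2^{d+3}\beta\le Jh\le2^{d+4}\beta\le1/4$ and $L\ge2$.

A *layer* is a slab $[a,a+h]\times[0,1]^{d-1}$, tiled by $h^{1-d}$ cubes with islands as in Lemma 4. With $J$ layers we have $M=Jh^{1-d}$, so $Mw/8\ge\alpha$ and $Mh^d/16\ge\beta$. Applying Lemma 4 at $n=\lfloor1/(8w)\rfloor$ gives
$$\Pr\Big(T(\alpha,\beta)>\frac1{8w}\Big)\ge\frac27.\tag{1}$$
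Since $L^d\ge2^{-d}Jh/(8\alpha)$, we also have
$$\frac1{8w}\ge\frac{2^{-d-6}Jh^{1-d}}\alpha\ge\frac{c'_d\,J^d}{\alpha\beta^{d-1}},\qquad c'_d=2^{-d-6-(d+4)(d-1)}.\tag{2}$$

In both constructions below, $U$ is the union of $\{x_1\le1/2\}$ and the islands, and all layers lie in $\{1/2\le x_1\le3/4\}$. Thus $P(S),P(U)\ge1/4$.

A segment joining points with different labels meets the hyperplane $\{x_1=1/2\}$ or a face of an island. Hence $\{m<t\}$ lies in the $t$-neighborhood of the hyperplane and these faces. For the faces in one layer, that neighborhood has volume at most
$$h^{1-d}\cdot2d\cdot2t\,(h/L+2t)^{d-1}=4dt\,(1/L+2t/h)^{d-1}.\tag{3}$$

**Part 2: Proof of (a).** Take $J=\lfloor k/(2b_d)\rfloor\ge k/(4b_d)$ adjacent layers, starting at $x_1=1/2$. For $t\le h$, the bound (3) is at most $b_dt$. For $t>h$, the neighborhood of a whole layer has volume at most $3t\le b_dt$. Therefore
$$P(m<t)\le(2+Jb_d)t\le kt$$
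for every choice of islands. By (1) and (2), the average of $N(\alpha,\beta)$ over the islands is at least $\frac27c'_dJ^d/(\alpha\beta^{d-1})$. Some choice of islands attains this bound.

**Part 3: Proof of (b).** For large $j$, let $h_j,L_j,w_j$ be the parameters of Part 1 for $(\alpha_j,\beta_j)$ and $J=1$. Then $h_j\to0$ and $L_j\to\infty$. Pass to a subsequence with
$$h_1\le1/8,\qquad h_{j+1}\le h_j/2,\qquad\sum_j1/L_j\le1.$$
Place layer $j$ at $1/2+h_j\le x_1\le1/2+2h_j$, and choose all islands independently.

Fix $t>0$. The hyperplane and the layers with $h_j\le t$ lie in a slab of width $2t$, whose $t$-neighborhood has volume at most $4t$. Since $d\ge2$, the bound (3) shows that the other layers contribute at most
$$b_dt\sum_{j:\,h_j>t}\Big(\frac1{L_j}+\frac{2t}{h_j}\Big)\le5b_dt.$$
So Condition 1 holds with $k=4+5b_d$ for every choice $\theta$ of the islands.

Let $q_j(\theta)=\Pr\big(T(\alpha_j,\beta_j)>1/(8w_j)\mid\theta\big)$. Applying (1) conditionally on the other layers gives $\mathbb Eq_j\ge2/7$. The reverse Fatou lemma gives $\mathbb E\limsup_jq_j\ge2/7$. Hence some $\theta$ has $q_j(\theta)\ge1/4$ infinitely often, and (2) proves (b). The constant $c_d=\frac14c'_d(4b_d)^{-d}$ works for both (a) and (b).

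**Part 4: Proof of (c).** Put
$$p_j=2^{-j},\qquad\eta_j=\max\big\{\sqrt{p_j},\,(\omega(p_j)/c_d)^{1/(d-1)}\big\}.$$
Apply (b) with $\alpha_j=p_j$ and $\beta_j=p_j/\eta_j$, using the rule chosen for $p_j$. For large $j$ we have $\beta_j\ge p_j$. So, infinitely often,
$$N(p_j,p_j)\ge N(\alpha_j,\beta_j)\ge c_d\eta_j^{d-1}p_j^{-d}\ge\omega(p_j)p_j^{-d}.\qquad∎$$

## D Equal Tolerances on a Euclidean Cube

Let $\Omega=[0,1]^d$ with the sup metric and integer $d\ge2$. The measure $P$ is arbitrary subject to Condition 2 with this $d$. In particular, it need not have a density. We write $|\cdot|$ for Lebesgue measure.

Condition 1 forces the boundary to look flat in most small cubes, and we exploit this. We use three standard facts about sets of finite perimeter in $(0,1)^d$ (Ambrosio, Fusco and Pallara, 2000, Chapter 3).

- **(F1)** An $L^1$ limit of sets with uniformly bounded perimeters has finite perimeter.
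- **(F2)** If $S$ has finite perimeter, with perimeter measure $\mu$, then each open cube $Q\subset(0,1)^d$ of side $h$ satisfies $\min\{|Q\cap S|,|Q\setminus S|\}\le C_dh\,\mu(Q)$.
- **(F3)** (De Giorgi) For $\mu$-almost every $x$ there is a half-space $H_x$ with $|(S\triangle H_x)\cap B(x,t)|=o(t^d)$ as $t\to0$.

We take dyadic cubes half-open, except along the top faces of $\Omega$, so that each level partitions $\Omega$. A cube is *mixed* if it meets both $S$ and $U$.

**Definition 2.** A *codeword* describes a set $V\subset\Omega$ by listing three items.

1. A resolution $L=2^l$, written with $l+1$ bits.
2. A finite dyadic tree, written depth first with one bit per node.
3. For each leaf, two bits selecting one of four types: accepted, rejected, a half-space pattern, or an arbitrary pattern.

A pattern specifies which of the $L^d$ congruent subcubes of the leaf belong to $V$. An arbitrary pattern takes $L^d$ further bits. A half-space pattern accepts the subcubes whose centers lie in some half-space. By Sauer's lemma there are at most $(L^d+1)^{d+1}$ of these, so one takes $O_d(\log2L)$ further bits.

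This code is prefix-free, so its lengths satisfy $\sum_V2^{-\ell(V)}\le1$.

**Lemma 5.** Assume Conditions 1 and 2. For dyadic $t\to0$ there are codewords $V_t$ with $P(V_t\triangle S)\le kt$ and $\ell(V_t)=o(t^{1-d})$.

*Proof.* **Part 1: $S$ has finite perimeter.** A dyadic cube of side $h$ contains an open ball of radius $h/2$. So at most $C_1h^{1-d}$ such cubes lie in $\{m\le2h\}$, where $C_1=2^{d+1}k/\kappa$. These include all mixed cubes.

Let $S_h$ be the union of the dyadic cubes of side $h$ contained in $S$. Then $|S\setminus S_h|\le C_1h$. Each boundary face of $S_h$ inside $(0,1)^d$ belongs to a cube in $S$ that is adjacent to a cube meeting $U$. That cube lies in $\{m\le2h\}$. Thus $S_h$ has perimeter at most $2dC_1$, and (F1) applies.

**Part 2: Few cubes are not flat.** Fix $L=2^l$. Call a dyadic cube $Q$ of side $h$ *flat* if some half-space $H$ satisfies
$$|(S\triangle H)\cap Q|<\tfrac12(h/L)^d.$$
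Let $F_h$ be the union of the interiors of the cubes that are not flat. By (F3), $\mu$-almost every point lies in a flat cube for all small $h$. Dominated convergence gives $\mu(F_h)\to0$.

A cube that is not flat has $\min\{|Q\cap S|,|Q\setminus S|\}\ge\frac12(h/L)^d$, since $H$ may contain $Q$ or avoid it. By (F2), the number of such cubes is at most
$$2C_dL^dh^{1-d}\mu(F_h)=o(h^{1-d}).$$

**Part 3: The codeword.** Let $h=Lt$. Starting from $\Omega$, split every mixed cube of side greater than $h$. Since $d\ge2$, summing the counts of Part 1 over the levels shows that the tree has $O(h^{1-d})$ nodes. Label the leaves as follows.

- An unmixed leaf receives its true label.
- A mixed flat leaf receives the pattern of its half-space $H$.
- Any other leaf receives the arbitrary pattern that accepts exactly the subcubes contained in $S$.

In a flat leaf, every unmixed subcube is labelled correctly. Indeed, by central symmetry, at least half of a subcube lies on the same side of $H$ as its center. A wrong label would therefore force $|(S\triangle H)\cap Q|\ge t^d/2$, contradicting flatness.

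Hence the codeword errs only on mixed cubes of side $t$. These lie in $\{m\le t\}$, which has mass at most $kt$.

For a constant $C_2$ independent of $L$ and $h$, the length of the codeword is at most
$$l+1+C_2h^{1-d}\log(2L)+L^d\,o(h^{1-d}).$$
Let $V_t$ be a shortest codeword with $P(V_t\triangle S)\le kt$. We have shown that
$$\limsup_{t\to0}\,t^{d-1}\ell(V_t)\le C_2L^{1-d}\log(2L)$$
for every $L=2^l$. Letting $L\to\infty$ completes the proof. ∎

Let $Z_n(V)$ be the number of the first $n$ data that $V$ misclassifies. Let $\hat V_n$ minimize $Z_n(V)+\ell(V)$ over all codewords, with ties broken in a fixed order. This rule depends only on $d$.

**Theorem 4.** For every $P$ and $S$ satisfying Conditions 1 and 2 on $[0,1]^d$, with $d\ge2$, the rule $\hat V_n$ satisfies
$$N(p,p)=o(p^{-d})\qquad(p\to0).$$

*Proof.* Write $R(V)=P(V\triangle S)$. Since $Z_n(V)$ is binomial,
$$\mathbb Ee^{-Z_n(V)}\le e^{-nR(V)/2},\qquad\mathbb Ee^{Z_n(V)}\le e^{2nR(V)}.$$
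Fix $t$ and $s>0$. By Markov's inequality and $\sum_Ve^{-\ell(V)}\le1$, the following hold together with probability at least $1-2e^{-s}$:
$$nR(V)/2\le Z_n(V)+\ell(V)+s\ \text{ for all }V,\qquad Z_n(V_t)\le2nR(V_t)+s.$$
On this event, the minimality of $\hat V_n$ gives
$$R(\hat V_n)\le4kt+\frac{2\ell(V_t)+4s}n.$$

Choose a dyadic $t\in(\pi p/(32k),\,\pi p/(16k)]$ and set
$$n_1=\max\{8\ell(V_t)/(\pi p),\ p^{-3/2}\}.$$
Lemma 5 and $d\ge2$ give $n_1=o(p^{-d})$. For $n\ge n_1$, taking $s=n\pi p/8$ yields
$$\Pr\big(R(\hat V_n)>\pi p\big)\le2e^{-n\pi p/8}.$$
Both errors are at most $p$ whenever $R(\hat V_n)\le\pi p$. Therefore
$$N(p,p)\le n_1+1+\sum_{n\ge n_1}2n\,e^{-n\pi p/8}.$$
The sum tends to $0$ because $n_1\ge p^{-3/2}$. ∎

## E Related Works

**Scaling Laws and Safety.** The problem, the two conditions and the use of a conservative margin come from Kim et al. (2025). Their proof waits until small balls around the data cover the whole space. Ours bounds the mass left uncovered, on cells adapted to the boundary.

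**Nearest Neighbors and Boundary Classes.** Nearest-neighbor rates in metric spaces were studied by Kulkarni and Posner (1995) and by Chaudhuri and Dasgupta (2014). The usual argument bounds the expected error by $\int e^{-n\kappa m^d}dP=O(n^{-1/d})$. Scott and Nowak (2006) obtain this order, up to logarithms, for box-counting boundaries under low noise. This accounts for the bounds $p^{-d}$ and $\alpha^{-d}$ in the introduction. Differences of distances appear as Lipschitz classifiers in von Luxburg and Bousquet (2004). Our $\xi$-fine cells are a Whitney-type variant of the mutually-labeling sets of Dasgupta and So (2023), modified to protect one class all the way up to the boundary.

**Missing Mass.** Rejecting everything within distance $\xi$ of an unsafe observation is the estimator of Devroye and Wise (1980). The covering-number bound of Berend and Kontorovich (2012) gives it expected Type I error $O(\xi^{-d}/n)$, while its Type II error is $O(\xi)$. This accounts for the bound $\alpha^{-1}\beta^{-d}$ in the introduction. Lemma 2 is a standard moment bound of the kind used by McAllester and Ortiz (2003).

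**Class-Conditional Error Constraints.** Scott and Nowak (2005), Kalan and Kpotufe (2024), and Kalan, Deng and Hamidi (2026) bound excess errors under class-conditional constraints. They do not give the joint dependence on two vanishing tolerances studied here. The order-statistic threshold of Section B, and its validity in Theorem 2(a), follow Tong, Feng and Li (2018). The new part of that theorem is the optimal Type II guarantee.

**Fixed-Target Bounds and Geometric Codes.** Lemma 4 is an Assouad-type argument. Passing from minimax bounds to a single hard target by superposing scales follows Antos and Lugosi (1998). The code of Section D adapts Donoho's (1999) wedgelets, and the selection rule is complexity regularization (Barron, 1991). Combining them with De Giorgi's theorem gives the improvement over $p^{-d}$ without any smoothness assumption on the boundary.
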